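# Can Single-Site Patching Determine Joint Effects? One Sweep Identifies the Downstream Gates of a Generic Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit analyses patch one attention head at a time and then reason about several heads at once. For an unrestricted mechanism, the first kind of measurement cannot settle the second. We show that for almost every transformer in a standard family it does.

Consider a pre-norm transformer of any depth, with learned positions, heads narrower than the residual stream, and tanh-GELU or SwiGLU layers wider than it. Fix a prompt of at least three tokens and any set of heads, one of which lies in an earlier layer than the rest. Sweep each head alone toward a donor output at the last position, recording only a scalar readout. For almost all weights, every transformer of the same shape that reproduces these curves also reproduces every joint patch of those heads.

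For almost all weights, the earliest head's curve alone determines all joint knockouts of downstream attention edges and neurons, up to relabelling. This holds against rivals of any architecture built from softmax gates and smooth algebraic maps, provided they have no more free logits than the model. No such rival with fewer can reproduce the curve. For arbitrary weights, we give a sharp bound on the number of additional gates that must be patched, in terms of rational linear relations among logits.

Finitely many readouts suffice for the transformer result. The results concern identification and supply no algorithm, and an example shows that errors can be amplified exponentially.

## 1 Introduction

Activation patching replaces a component's output with its output on a donor prompt and records the change in a readout. Interpolating between the two outputs gives a curve, which we call a *sweep*. Suppose we have swept head $A$, and separately swept a later head $B$. Could two networks agree on both curves and still disagree about what $B$ does after $A$ has changed?

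Kadu, Kalyanasundaram and Krishnan (2026) study this question through the states that an experiment reaches. They show that single-site patching misses polynomial interactions on idealised affine and normalisation edges, and misses none on idealised softmax edges. They leave full transformers open. They also define the *transport contrast*
$$T_C(u,v)=Y(u,v)-Y(u,0)-Y(0,v)+Y(0,0),$$
where $Y(u,v)$ is the readout with the outputs of $A$ and $B$ forced to $u$ and $v$, and $0$ denotes a clean output. Single-site patching executes only some of these four corners. They conclude that further assumptions are needed before it can determine $T_C$.

We prove that, generically, one assumption suffices: the network is a transformer of known shape. The weights may be unknown, the interaction may have any order, and no internal state need be recorded.

**Contributions.** (i) A closure theorem for all weights: an algebraic identity that holds along a sweep survives every change of gate logits that respects their rational linear relations. It gives a sharp bound on how many gates must be patched together (§3). (ii) Under two explicit nondegeneracy conditions, the model is a smallest softmax network that reproduces its sweep, and all smallest ones have the same joint knockouts up to relabelling (§4). (iii) For the transformers described in the abstract, both conditions hold at almost all weights. Among transformers of the same shape, last-position single-site sweeps then determine all joint donor patches, provided one swept head precedes the others (§5). (iv) In that setting, $P+1$ generic readouts per head suffice, where $P$ is the number of parameters. Over bounded rivals, the error in joint effects is at most linear in the error in the readouts (§6).

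Two gates illustrate the idea. Along a sweep with coefficient $t$, let them take the values $\sigma(t)$ and $\sigma(\sqrt2\,t)$, where $\sigma$ is the logistic function. These functions and $t$ satisfy no polynomial relation. An algebraic identity that holds along the sweep therefore continues to hold when the gates are set independently. If the second gate is $\sigma(2t)$, this fails, because the logits are rationally dependent. We show that such dependence is the only obstruction, at any depth.

We then apply this fact to the model and a rival *together*, viewed as one network. Equality of their curves is an identity along the sweep, so it survives matching interventions on the two networks. Sending logits to $-\infty$ pairs off their gates.

**Related work.** Hidden interactions and self-repair are documented by Wang et al. (2022), McGrath et al. (2023) and Vaidyanathan et al. (2026). Méloux et al. (2025) show that mechanistic explanations need not be unique. Kekić et al. (2025) identify joint effects from single-variable interventions in an additive structural model. We assume no additivity.

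The closest mathematical work concerns parameter identifiability. Fefferman (1994) reconstructs generic tanh networks from singularities of their output in one complex variable. Henry, Marchetti and Kohn (2025) treat unnormalised attention. Konda (2026) proves that a generic LLaMA-style decoder is determined, up to symmetries, by its vector output on all soft-token inputs. That proof also treats exponentials of logits as independent coordinates. Lin et al. (2026) recover weights numerically from chosen continuous inputs.

Konda's theorem recovers all the weights, whereas we recover behaviour under interventions on one prompt. Our data are much smaller, namely one scalar curve per head. We also allow biases, tanh-GELU and LayerNorm, prove stability, and admit rivals of other architectures in §4.

Our transcendence input is the theorem of Ax (1971), which Marcotte and Bruna (2026) apply to attention for a different purpose. Theorem 1 is a short consequence of it, in the spirit of the structure theorem of Risch (1979). The sample count in §6 follows an argument of Sontag (2002); see also Sarangi et al. (2026).

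## 2 What a sweep is compared against

With its attention patterns and neuron gates held fixed, a transformer of the kind we study performs only algebraic operations. We take this as the definition of the mechanism class. A function is *Nash* if it is real-analytic and semialgebraic. Polynomials are Nash, as is $x\mapsto x/\sqrt{\|x\|^2+\epsilon}$ for $\epsilon>0$, and the class is closed under composition.

**Definition (Softmax network).** A softmax network has a sweep coefficient $t$ in an open interval $I$, and a finite ordered list of *gates*. Gate $u$ has finitely many *slots*, at least two, and carries a probability vector $p_u$ on them, its *pattern*. The network specifies logits $\ell_u(t,p_1,\dots,p_{u-1})$ and a readout $F(t,p)$. These functions are continuous on the closed simplices and Nash on their interiors, jointly with $t$.

An attention head at one position is a gate whose slots are the positions it can attend to. A sigmoid is a gate with two slots, *on* and *off*. The algebraic computation between gates may be arbitrarily large.

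Adding a constant to all logits of a gate changes nothing. We therefore regard logits as elements of
$$\mathcal B=\bigoplus_u\mathcal B_u,\qquad \mathcal B_u=\mathbb R^{\text{slots of }u}/\mathbb R\mathbf 1 .$$
The *size* of the network is its number of free logits, $N=\dim\mathcal B$. Write $e_j\in\mathcal B$ for the coordinate vector of slot $j$. Rational vectors and linear forms are defined with respect to these vectors.

The *run with bias* $\beta\in\mathcal B$ is computed in order by
$$\xi_u=\ell_u(t,p_1,\dots,p_{u-1})+\beta_u,\qquad p_u=\operatorname{softmax}\xi_u .$$
Its readout $Y(t,\beta)$ is analytic. Biases can give any set of gates any positive patterns while the others recompute. The sweep observes only the *curve* $Y(t,0)$.

A *knockout* is a set $K$ of slots that omits at least one slot of every gate. The slots in $K$ receive probability zero, each softmax is taken over the survivors, and later gates recompute. Knockouts include masking attention edges and forcing neurons on or off, in any combination. Write $Y_K(t,\beta)$ for the resulting readout.

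## 3 For all weights, only backups let an interaction between gates hide

Let $\xi(t)$ be the logits of the unbiased run, and fix $t_0\in I$.

**Definition (Backup).** A *backup* is a nonzero rational linear form $q$ on $\mathcal B$ such that $q(\xi(t))$ is constant. Let $Z$ be the common kernel of all backups, and put $\mathcal A=\xi(t_0)+Z$. The network is *backup-free* if $Z=\mathcal B$.

A duplicated gate gives a backup. So does a gate whose logits the sweep never moves. Linear dependence over the reals is harmless, so a head may attend to far more positions than its key dimension.

**Theorem 1 (Closure).** *In any softmax network, let $f(t,p)$ be a Nash function that vanishes along the unbiased sweep. Then $f(t,\operatorname{softmax}\xi)=0$ for all $t\in I$ and $\xi\in\mathcal A$. Moreover, $\ell(t,\operatorname{softmax}\xi)\in\mathcal A$ for all such $t,\xi$, and every run with bias in $Z$ has its logits in $\mathcal A$.*

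Proofs are in Appendix B. To test a candidate mechanism, append its gates to the model's, and let $f$ be its prediction error. The theorem says which unexecuted interventions are covered by agreement on the sweep.

Backups can be broken by patching. Let $\mathcal S$ be the set of gates on which we may intervene, and write $\mathcal B_{\mathcal S}=\bigoplus_{u\in\mathcal S}\mathcal B_u$. The *backup rank*
$$\rho=\dim\mathcal B_{\mathcal S}-\dim(Z\cap\mathcal B_{\mathcal S})$$
counts the independent backups after restriction to those gates.

**Theorem 2 (Order of patching).** *In any softmax network there is a set $S\subseteq\mathcal S$ of at most $\rho$ gates with the following property. If a Nash function vanishes, for all $t$, on all runs with bias in $\mathcal B_S$, then it vanishes on all runs with bias in $\mathcal B_{\mathcal S}$.*

*For each $\rho\ge1$ there is a network of backup rank $\rho$ for which even testing all sets of $\rho-1$ gates does not suffice.*

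## 4 One curve determines every joint knockout

We now drop the assumption that the rival shares any internal state with the model. We need one more condition, because no curve can reveal a gate that has no effect.

Call a direction $\gamma\in\mathcal B$ *silent under $K$* if $Y_K(t,\beta+s\gamma)=Y_K(t,\beta)$ for all $t,\beta,s$. Every vector in $\operatorname{span}\{e_j:j\in K\}$ is silent. The network is *sensitive* if, whenever $|K|\le1$, no other rational direction is silent.

**Theorem 3 (One-sweep theorem).** *Let a softmax network of size $N$ be backup-free. Let a second softmax network on $I$, of size $N'$ and otherwise arbitrary, have the same curve on some open subinterval. Mark its quantities with primes.*

*(a) There is a linear map $J:\mathcal B\to\mathcal B'$ with $Y'(t,J\beta)=Y(t,\beta)$ for all $t,\beta$. Every knockout curve $Y_K(\cdot,0)$ of the first network is a knockout curve of the second.*

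*(b) If the first network is also sensitive, then $N'\ge N$.*

*(c) If it is sensitive and $N'=N$, there is a bijection $\pi$ of slots that carries gates onto gates and satisfies*
$$Y'_{\pi K}(t,0)=Y_K(t,0)\qquad\text{for every knockout }K\text{ and every }t.$$
*Moreover, $Je_j=\lambda_ue'_{\pi j}$ for each slot $j$ of gate $u$, with $\lambda_u>0$.*

Under these conditions, any explanation in this class that fits the curve exactly can simulate all of the model's gate interventions. A smallest such explanation has the model's own gates, up to their labels and a scale and shift of their logits.

## 5 Does a head's effect carry over? Single-site curves decide

A donor output need not be a mixture of the head's current values, so Theorem 3 does not yet cover donor patches. For these we use the architecture.

**The model.** The residual stream is $\mathbb R^d$ with $d\ge2$. Every sublayer reads it through $\nu(x)=x/\sqrt{\|x\|^2+\epsilon}$, for a fixed $\epsilon>0$, and adds its output to it. An input vector is a token embedding plus a learned position vector. There are $L$ layers, each consisting of two sublayers.

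- **Attention.** There are $H$ causal softmax heads of dimension $d_h<d$. Each has its own queries, keys and values, affine in $\nu(x)$, and its own output matrix $O$. We write $V$ for the linear part of its value map.
- **MLP.** There are $W>d$ neurons. Neuron $i$ outputs $\sigma(g(s_i))\,\phi_i\,d_i$, where $s_i$ is affine in $\nu(x)$ and $d_i\in\mathbb R^d$. For tanh-GELU, $g(s)=c_1s+c_3s^3$ with fixed $c_1,c_3>0$, and $\phi_i=s_i$. For SwiGLU, $g(s)=s$ and $\phi_i=s_i\tilde s_i$, with $\tilde s_i$ also affine in $\nu(x)$.

Each sublayer may add an output bias, and any of the biases may be omitted from the architecture. The readout is affine in the final $\nu(x)$ at the last position. All these weights and embeddings form $\theta\in\mathbb R^P$. GPT-2 has this form once its stream is projected onto the mean-zero subspace and its LayerNorm gains and shifts are absorbed.

**The experiment.** Fix a prompt of $n\ge3$ tokens. Let $A_0$ be a head in layer $l_0$, and let $A_1,\dots,A_k$ be distinct heads in strictly later layers. The later heads may share layers with one another. Give each head a donor prompt of length $n$ that differs from the clean prompt.

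Patching a head with coefficient $\alpha$ forces its output at the last position to $o_{\rm clean}+\alpha(o_{\rm donor}-o_{\rm clean})$. Each network uses its own clean and donor outputs. Unpatched components recompute.

Earlier positions do not move under these patches. The sweep of $A_0$ is therefore a softmax network on $I=\mathbb R$, whose gates are the downstream heads and neurons at the last position. Its size is $W(L-l_0+1)+H(n-1)(L-l_0)$.

**Theorem 4 (Single-site sweeps determine joint patches).** *For this model and experiment, the following hold for Lebesgue-almost every $\theta$ and for every $\theta'\in\mathbb R^P$.*

*(a) The sweep of $A_0$ in $\theta$ is backup-free and sensitive, so Theorem 3 applies to it.*

*(b) Suppose $\theta$ and $\theta'$ have the same curve for $A_0$ on an open interval. Then there are permutations $\pi$ of the heads within each later layer, and affine bijections $\Theta_h$ of $\mathbb R^d$, with the following property. Forcing any set of later heads $h$ to any vectors $z_h$ in $\theta$ gives the same readout as forcing the heads $\pi h$ to $\Theta_hz_h$ in $\theta'$. This holds at every coefficient of $A_0$.*

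*(c) Suppose all $k+1$ single-site curves agree on open intervals. Then $\theta$ and $\theta'$ give the same readout under every joint patch of any subset of $A_0,\dots,A_k$, with any real coefficients. In particular, they have the same transport contrasts.*

Only the true weights are required to be generic. The rival may be chosen adversarially after the curves are seen. Since $A_0$ may be left unpatched, the theorem covers every set of heads outside the first layer, at the cost of at most one extra sweep.

## 6 Finitely many readouts suffice, but precision can be expensive

Choose $P+1$ coefficients in $(0,1)$ for each of the $k+1$ sweeps. Let $M(\theta)$ be the vector of the resulting single-site readouts. Let $\operatorname{dist}(\theta,\theta')$ be the largest difference in readout over all joint patches of subsets of these heads, with coefficients in $[0,1]$.

**Theorem 5 (Finite and stable identification).** *In the setting of Theorem 4, the following holds for almost every choice of coefficients and almost every $\theta$. For each compact $\mathcal C\subset\mathbb R^P$ there is a finite constant $C$, depending on the coefficients, $\theta$ and $\mathcal C$, such that*
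$$\operatorname{dist}(\theta,\theta')\le C\,\|M(\theta')-M(\theta)\|\qquad\text{for all }\theta'\in\mathcal C .$$

We give no upper bound on $C$. Already for a single layer of sigmoids, passing from a sweep to knockouts amplifies errors exponentially.

**Proposition 6 (Amplification).** *Take $N$ gates $\sigma(a_it+b_i)$ with $|a_i|\le1$, and a readout linear in them. For each $\delta>0$, some change of the readout weights moves the curve by at most $\delta N3^{1-N}$ on $[0,1]$. The same change moves the difference between forcing some gate on and forcing it off by $\delta$.*

## 7 Consequences for reporting patching evidence

In the generic setting of §5, single-site sweeps contain the information needed to settle a transport claim. The remaining obstacles are precision and computation. Three practices follow.

1. Say whether a design is claimed to be *blind* to an interaction or only *poorly conditioned* for it.
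2. Record whole sweeps, including one upstream of all the heads under study.
3. Continue to execute the joint corners when possible. Identifiability does not make extrapolation from single-site data reliable at practical precision.

**Scope and limitations.** The results use real arithmetic. Theorems 4 and 5 exclude a null set, and we make no claim about a particular checkpoint. They concern one prompt and last-position patches, and part (c) of Theorem 4 needs a swept head strictly earlier than the others. Theorems 1–3 allow other positions, rotary embeddings and grouped heads, but we verify their hypotheses only for the family of §5. ReLU, exact erf-GELU and hard routing lie outside the class. The backups of §3 are exact relations, which the approximate backup heads of trained models need not satisfy.

**Conclusion.** A sweep visits a single curve of internal states. In a generic transformer of our family, reproducing the readout on that curve requires as many free logits as the model has downstream. A rival of the same size has none to spare for hiding an interaction between gates. If it also has the same shape, single-site curves fix its joint patches as well.

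## Appendix A Claims and their hypotheses

| Claim | Model | Rival | Proof |
|---|---|---|---|
| Closure; order of patching | any softmax network | included in the network | B.1, B.2 |
| Minimal size | backup-free and sensitive | any softmax network | B.3 |
| Same knockouts up to relabelling | backup-free and sensitive | any softmax network of equal size | B.3 |
| Same joint donor patches | almost every transformer of §5 | same shape, any weights | B.4, B.5 |
| Finite readouts, linear error | as above, with generic coefficients | same shape, bounded weights | B.6 |

## Appendix B Proofs

We use the following published results.

- **Ax (1971, Theorem 3).** Let $\eta_1,\dots,\eta_m$, with $m\ge1$, be real-analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(\eta_1,\dots,\eta_m,e^{\eta_1},\dots,e^{\eta_m})$ has transcendence degree at least $m+1$ over $\mathbb R$.
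- **Semialgebraic dimension** (Bochnak et al., 1998, §2.8). A semialgebraic set has the dimension of its Zariski closure. The graph of a semialgebraic map has the dimension of its domain. A semialgebraic set of full dimension has nonempty interior.
- **Sard's theorem** (Federer, 1969, 3.4.3). A $C^\infty$ map between Euclidean spaces sends the set where its rank is below $r$ to a set of zero $r$-dimensional Hausdorff measure.

We also use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

### B.1 Theorem 1

Let $m=\dim Z$. The subspace $Z$ is rational, so it has a basis $b_1,\dots,b_m$ of integer vectors. Write
$$\xi(t)=\xi(t_0)+\sum_i\eta_i(t)b_i,\qquad E_i(t)=e^{\eta_i(t)}.$$
The $\eta_i$ are $\mathbb Q$-linearly independent modulo constants. Otherwise a nonzero rational form on $Z$ would extend to a backup that does not vanish on $Z$.

The map $\Pi(E)=\operatorname{softmax}\bigl(\xi(t_0)+\sum_i(\log E_i)b_i\bigr)$ is a rational function on $(0,\infty)^m$. Since $\xi(t)=\ell(t,\Pi(E(t)))$, there is a Nash map $\Lambda$ on $I\times(0,\infty)^m$ with $\eta(t)=\Lambda(t,E(t))$.

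Let $X\subseteq\mathbb R^{1+m}$ be the Zariski closure of the curve $(t,E(t))$. The curve $(t,E(t),\eta(t))$ lies in the graph of $\Lambda$ over $X\cap(I\times(0,\infty)^m)$. Hence
$$\dim X\ge\operatorname{trdeg}_{\mathbb R}\mathbb R(t,E,\eta)\ge m+1 .$$
The second inequality is Ax's theorem when $m\ge1$, and is trivial when $m=0$. Thus $X=\mathbb R^{1+m}$.

The zero set of $f(t,\Pi(E))$ is semialgebraic and contains this Zariski-dense curve. It therefore has nonempty interior. By analyticity, $f(t,\Pi(E))$ vanishes identically, which is the first assertion.

Apply that assertion to $f=q(\ell(t,p))-q(\xi(t_0))$ for each backup $q$. It gives $\ell(t,\operatorname{softmax}\xi)\in\mathcal A$ for $\xi\in\mathcal A$. For $\beta\in Z$, the map $\xi\mapsto\ell(t,\operatorname{softmax}\xi)+\beta$ therefore preserves $\mathcal A$. After $u$ iterations from any starting point, the first $u$ gates have the logits of the run with bias $\beta$. So that run lies in $\mathcal A$. ∎

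### B.2 Theorem 2

The spaces $\mathcal B_u$, for $u\in\mathcal S$, span the $\rho$-dimensional quotient $\mathcal B_{\mathcal S}/(Z\cap\mathcal B_{\mathcal S})$. Choose at most $\rho$ of them that span it. They give a set $S$ with $\mathcal B_S+Z\supseteq\mathcal B_{\mathcal S}$.

For $\beta\in\mathcal B_S$, adding $\beta$ to the logits gives another softmax network, with its own space $Z(\beta)$. Let $q$ be a nonzero rational form that is not a backup at $\beta=0$. It takes different values at some two coefficients $t$, and the difference is analytic in $\beta$. So $q$ is a backup only for a null set of $\beta\in\mathcal B_S$. There are countably many $q$, so $Z(\beta)\supseteq Z$ for almost all $\beta$.

For these $\beta$, Theorem 1 shows that the function vanishes on all runs with bias in $\beta+Z$. By continuity it vanishes for all biases in $\mathcal B_S+Z$.

For sharpness, let $\mathcal S$ consist of gates $p_i=\sigma(t^i)$ for $1\le i\le\rho$. Add copies $\tilde p_i=\sigma(t^i)$ outside $\mathcal S$. Then $Z$ is the diagonal and the backup rank is $\rho$. The function $\prod_i(p_i-\tilde p_i)$ is nonzero exactly when all $\rho$ gates of $\mathcal S$ have nonzero bias. ∎

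### B.3 Theorem 3

For $\gamma\in\mathcal B$, let $K(\gamma)$ be the set of slots at which $\gamma$ is below its maximum within the gate. Continuity and induction over the gates give
$$\lim_{s\to\infty}Y(t,\beta+s\gamma)=Y_{K(\gamma)}(t,\beta).\tag{1}$$
Every knockout $K$ arises in this way, from $\gamma=-\sum_{j\in K}e_j$.

**(a)** By analyticity the curves agree on all of $I$. Concatenate the two lists of gates into one network, with spaces $Z^*,\mathcal A^*\subseteq\mathcal B\oplus\mathcal B'$. Theorem 1, applied to $F-F'$, gives
$$Y(t,\beta)=Y'(t,\beta')\qquad\text{for all }(\beta,\beta')\in Z^*.\tag{2}$$
The projection of $Z^*$ to $\mathcal B$ is a rational subspace containing every $\xi(t)-\xi(t_0)$. The first network is backup-free, so this projection is onto. Choose a rational linear map $J$ whose graph lies in $Z^*$. Then (2) proves the first assertion, and (1) gives
$$Y_{K(\gamma)}(t,\beta)=Y'_{K(J\gamma)}(t,J\beta).\tag{3}$$

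**(b)** Suppose $(\gamma,0)\in Z^*$ is rational. By (2),
$$Y(t,\beta+s\gamma)=Y'(t,J\beta)=Y(t,\beta).$$
Sensitivity gives $\gamma=0$. Since $Z^*$ is rational, it projects injectively to $\mathcal B'$. Hence $N\le\dim Z^*\le N'$.

**(c)** If $N'=N$, then $Z^*$ is the graph of $J$, and $J$ is invertible.

*Slots go to slots.* Fix a slot $j$ and put $K'=K(-Je_j)$. By (3), $Y_{\{j\}}(t,\beta)=Y'_{K'}(t,J\beta)$. For each $i\in K'$, the rational direction $J^{-1}e'_i$ is therefore silent under $\{j\}$. By sensitivity it lies in $\mathbb Re_j$.

The vectors $e'_i$, for $i\in K'$, are linearly independent, because $K'$ omits a slot of every gate. So $|K'|\le1$. Since $Je_j\ne0$, the set $K'$ has exactly one element, which we call $\pi j$. By the definition of $K(\cdot)$, we have $Je_j=\lambda_je'_{\pi j}$ with $\lambda_j>0$. Vectors of distinct slots are never positive multiples of each other, so $\pi$ is injective.

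*Gates go to gates.* A combination $\sum c_ie'_i$ vanishes exactly when $c$ is constant on each gate. Apply $J$ to the relation $\sum_{j\in u}e_j=0$. It follows that $\pi(u)$ is a union of whole gates, and that $\lambda_j$ is constant over each of them. If there were two or more, applying $J^{-1}$ would give a linear relation on a proper subset of the slots of $u$, which is impossible. So $\pi(u)$ is one gate. Every gate is reached because $J$ is onto. Finally, (3) with $\gamma=-\sum_{j\in K}e_j$ gives the knockout identity. ∎

**A consequence used below.** In case (c), $\mathcal A^*$ is the graph of an affine map $\Psi(\xi)=J\xi+c$. On patterns it induces the gate-by-gate map
$$\psi(p)_{\pi j}\propto e^{c_{\pi j}}p_j^{\lambda_u}\qquad(j\in u).$$
This map is a diffeomorphism on the interiors. It extends to a homeomorphism of the closed simplices that takes vertices to vertices. Theorem 1 and continuity give
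$$\ell'(t,\psi p)=\Psi\bigl(\ell(t,p)\bigr),\qquad F'(t,\psi p)=F(t,p)\qquad\text{for all }t,p.\tag{4}$$

### B.4 Generic conditions, and Theorem 4(a)

Say that gate $u$ *feeds* gate $v$ if $\ell_v(t,p)$ depends on $p_u$. Write $w_h=o_{h,\rm donor}-o_{h,\rm clean}$.

**Lemma 7.** *For almost every $\theta$, the sweep of each head $A\in\{A_0,\dots,A_k\}$ has the following properties.*

1. *It is backup-free.*
2. *It is sensitive.*
3. *The numbers $Y_K(0,0)$, for $|K|\le1$, are pairwise distinct.*
4. *Every gate feeds every gate of the next sublayer.*
5. *In each downstream MLP, the linear parts of the $s_i$ span $\mathbb R^d$. On the clean run, any $d$ of its vectors $\phi_id_i$ are linearly independent.*
6. *Every $O_hV_h$ has rank $d_h$, and $w_A\notin\operatorname{col}O_h$ for each other head $h$ in the layer of $A$.*

*Proof.* Properties 1–4 consist of countably many requirements. Each asks that two quantities differ at some choice of coefficients, biases or patterns. For a fixed choice, their difference is analytic in $\theta$. It therefore suffices to give one witness $\theta$ for each requirement separately.

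*An idealised sweep.* Fix orthonormal vectors $a,b$. In each witness all weights not mentioned are zero, the last input vector is $a$, and the readout is $b\cdot\nu(x)$. The position vectors let us choose all the inputs freely. We may assume that $A$ writes nothing at earlier positions and writes $\tau a$ at the last one, where $\tau$ is a rescaled sweep coefficient.

To justify this, let $\bar x$ and $\bar x'$ be the averages of the normalised inputs of the clean and donor prompts. Their difference is analytic in the embeddings, and we claim it is not identically zero. Take a position where the two tokens differ, and give those tokens different embeddings. That position's contribution to the difference is nonzero, and it tends to zero as its position vector tends to infinity. The other contributions stay fixed. This proves the claim, so an arbitrarily small perturbation of the embeddings gives $\bar x'\ne\bar x$.

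Choose $\mu$ with $\mu\cdot(\bar x'-\bar x)=1$. Give $A$ uniform attention and $O_AV_A=\delta a\mu^\top$. Its unpatched outputs are $O(\delta)$, and $w_A=\delta a$. Put $t=\tau/\delta$. Let $\delta$ tend to zero, and then let the perturbation tend to zero. All quantities converge to their idealised values, so an inequality between idealised quantities yields an actual witness.

*Isolating a slot.* Call a slot *basic* if it is a neuron's on slot, or a head's slot at a position before the last. Each gate has exactly one slot that is not basic. We isolate a basic slot $j$ as follows.

- For a head, put input $b$ at position $j$ and $0$ at the other earlier positions. Set $OV=bb^\top$.
- For a neuron, put $0$ at all earlier positions. Set $s=a\cdot\nu(x)$, also $\tilde s=s$ for SwiGLU, and use output vector $b$.

At $\tau=0$ the last stream becomes $a+cp_jb$, with $c>0$. The readout is strictly increasing in $p_j$, and no other gate has any effect on it.

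*Property 1.* A nonzero form $q$ has a nonzero coefficient at some basic slot $j$, since its coefficients sum to zero in each gate. Use the inputs above, and leave all other gates with zero logits. For a neuron, take $s=a\cdot\nu(x)$. For a head, give position $i$, whose stream is $x_i$, the score $(a\cdot\nu(x))(b\cdot\nu(x_i))$. With $x=(1+\tau)a$, only the logit of slot $j$ varies. So $q$ is not a backup.

*Property 2.* Let $\gamma\notin\operatorname{span}\{e_j:j\in K\}$. Then $\gamma$ is nonconstant on the surviving slots of some gate. One of these slots, $j$, is basic. Isolate it. The derivative of $p_j$ in direction $\gamma$ is $p_j(\gamma_j-\sum_ip_i\gamma_i)$. A bias can make $p$ any positive distribution on the survivors, so this derivative is nonzero for some bias. Hence $\gamma$ is not silent.

*Property 3.* Take two different knockouts of size at most one. If one of them consists of a basic slot $j$, isolate $j$. Then $p_j$ is zero under that knockout and positive under the other. Otherwise one knockout consists of the non-basic slot of a gate that the other does not touch. Isolate a basic slot of that gate. Its probability is strictly larger under the first knockout.

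*Property 4.* Isolate a basic slot $j$ of the earlier gate, so that the later gate reads $a+cp_jb$. If the later gate is a neuron, give it $s=b\cdot\nu(x)$. If it is a head, then the earlier gate is a neuron and the streams at all earlier positions are zero. Give the head scores $(b\cdot\nu(x))(b\cdot\nu(x_i))$. In either case exactly one of its logits varies with $p_j$.

*Properties 5 and 6.* The constructions above show that $\phi_i$ on the clean run and $w_A$ are generically nonzero. The $\phi_i$ do not depend on the output vectors of their own MLP. The vector $w_A$ does not depend on the other output matrices in its layer. What remains are conditions of general position on free matrices, which hold almost everywhere because $d_h<d<W$. ∎

Properties 1 and 2 prove Theorem 4(a).

### B.5 Theorem 4(b) and (c)

Let $\theta$ satisfy Lemma 7. The two sweeps of $A_0$ have equal size. Theorem 3(c) therefore provides $\pi$, $\psi$ and the identities (4).

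Write $x_l(t,p)$ for the last-position stream entering MLP $l$ when the gates are held at patterns $p$. Write $G_l(x)=(g(s_i(x)))_i$ for the logit map of that MLP. It is an injective immersion, by Property 5, because $\nu$ is a diffeomorphism onto the open unit ball and $g$ has positive derivative.

**Step 1: $\pi$ preserves sublayers.** By (4), $\pi$ preserves the relation of feeding. By Property 4, every gate of $\theta$ lies on a feeding chain with one gate in each downstream sublayer. In $\theta'$ a gate can feed only strictly later sublayers. The image chain must therefore visit the same sublayers in the same order.

For each later head $h$, choose a position $j_h$ such that neither its slot nor the image of that slot under $\pi$ is at the last position. This is possible because $n\ge3$. When $h$ attends only to $j_h$, its output is a constant vector $v_h$. The corresponding output of $\pi h$ is a constant vector $v'_h$.

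**Step 2: the streams are affinely related.** Fix $l>l_0$. We show that there is an affine bijection $\Phi_l(x)=R_lx+\kappa_l$ with
$$x'_l(t,\psi p)=\Phi_l\bigl(x_l(t,p)\bigr)\qquad\text{for all }t,p.\tag{5}$$
By (4) and Step 1, there is an invertible affine map $\Gamma$ such that
$$G_l\bigl(x_l(t,p)\bigr)=\Gamma\bigl(G'_l(x'_l(t,\psi p))\bigr).\tag{6}$$

Hold $t=0$, and hold all gates before MLP $l-1$ at their clean patterns. Let each head $h$ of layer $l$ attend only to $j_h$. Vary the on-probabilities $r\in(0,1)^W$ of MLP $l-1$. Index the rival's neurons through $\pi$, and write $\psi_i(r_i)$ for their on-probabilities. Then
$$x_l=x_*+Dr,\qquad x'_l=x'_*+D'\bigl(\psi_i(r_i)\bigr)_i ,$$
where $D$ and $D'$ are constant $d\times W$ matrices. Any $d$ columns of $D$ are independent, by Property 5.

Put $\tilde D(r)=D'\operatorname{diag}(d\psi_i/dr_i)$. Differentiate (6) with respect to $r$. Since $G_l$ is an immersion, $\ker\tilde D(r)\subseteq\ker D$. The matrix $D$ has rank $d$ and $\tilde D(r)$ has $d$ rows, so the kernels are equal. Hence $\tilde D(r)=R(r)D$ for a unique invertible matrix $R(r)$.

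Changing $r_i$ changes only column $i$ of $\tilde D(r)$. The other $W-1\ge d$ columns of $D$ span $\mathbb R^d$, so $R(r)$ does not change. Thus $R(r)$ is a constant $R_l$. Integrating gives $x'_l=\Phi_l(x_l)$ on this family of states.

These values of $x_l$ fill an open set. By (6) and analyticity, $G_l=\Gamma\circ G'_l\circ\Phi_l$ on all of $\mathbb R^d$. For an arbitrary state, (6) now reads $G_l(x_l)=G_l(\Phi_l^{-1}x'_l)$. Injectivity of $G_l$ proves (5).

**Step 3: the head outputs are affinely related.** Let $h$ be a head in layer $l$, and take any state. Replace the pattern of $h$ by the vertex $j_h$, keeping the other patterns fixed. This changes $x_l$ by $v_h-o_h$, and changes $x'_l$ by $v'_h-o'_{\pi h}$. By (5),
$$o'_{\pi h}(t,\psi p)=\Theta_h\bigl(o_h(t,p)\bigr),\qquad \Theta_h(z)=v'_h+R_l(z-v_h).\tag{7}$$

**Step 4: proof of (b).** Let $x$ be the stream entering MLP $l-1$. When the subsequent gates run naturally, write $U_l(x)$ for the stream entering MLP $l$, and $o_h(x)$ for the outputs of the heads of layer $l$. Write $F_l(x)$ for the natural readout when $x$ enters MLP $l$.

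By (4), if the upstream patterns correspond under $\psi$, so do all naturally computed later patterns. For $l-1>l_0$, equations (5) and (7) therefore give
$$U'_l(\Phi_{l-1}x)=\Phi_lU_l(x),\qquad o'_{\pi h}(\Phi_{l-1}x)=\Theta_ho_h(x)$$
whenever $x=x_{l-1}(t,p)$. Such $x$ fill an open set, by Step 2. Both identities thus hold on all of $\mathbb R^d$. For $l-1=l_0$, the corresponding identities follow directly, with the two swept streams at coefficient $t$ as arguments. The same continuation argument gives
$$F'_l\circ\Phi_l=F_l\qquad(l>l_0).\tag{8}$$

Forcing $h$ to $z_h$ adds $z_h-o_h$ to the stream entering MLP $l$. Forcing $\pi h$ to $\Theta_hz_h$ adds $R_l(z_h-o_h)$ in the rival. By induction on $l$, the relation $x'_l=\Phi_lx_l$ persists under any set of such interventions. Equation (8) at $l=L$ proves (b). If $l_0=L$, there are no later heads and (b) is immediate.

**Step 5: a head's own curve fixes its donor direction.** Let $B\in\{A_1,\dots,A_k\}$ lie in layer $l$. Let $x^0$ be the clean value of $x_l$, and put $\tilde w=R_l^{-1}w'_B$. By (5), (8) and analyticity, agreement of the two curves for $B$ means
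$$F_l(x^0+\alpha w_B)=F_l(x^0+\alpha\tilde w)\qquad\text{for all }\alpha.$$
The two sides are curves of softmax networks with the same gates and the same weights $\theta$. The left one is backup-free and sensitive. Theorem 3(c) gives a map $\tilde Je_j=\tilde\lambda_ue_{\tilde\pi j}$ between them.

At $\alpha=0$ the two networks coincide. Hence $Y_{\{j\}}(0,0)=Y_{\{\tilde\pi j\}}(0,0)$, and Property 3 forces $\tilde\pi$ to be the identity. Also $Y(0,-se_j)=Y(0,-\tilde\lambda_use_j)$ for all $s$. If $\tilde\lambda_u\ne1$, iteration and continuity at $s=0$ make this function of $s$ constant. By (1), this gives $Y_{\{j\}}(0,0)=Y(0,0)$, contradicting Property 3.

So $\tilde J$ is the identity, and the logits along the two sweeps differ by a constant. They agree at $\alpha=0$, so they agree for all $\alpha$. Injectivity of $G_l$ gives $\tilde w=w_B$. That is,
$$w'_B=R_lw_B.\tag{9}$$

**Step 6: the head keeps its label.** Let $h=\pi^{-1}B$. Let $h$ attend only to the last position, and vary the gates of MLP $l-1$ as in Step 2. The normalised stream read by $h$ fills an open set. Differences of its outputs therefore span $\operatorname{col}(O_hV_h)=\operatorname{col}O_h$, which has dimension $d_h$.

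By (7), $R_l\operatorname{col}O_h\subseteq\operatorname{col}O'_B$, and dimension forces equality. Since $w'_B\in\operatorname{col}O'_B$, equation (9) gives $w_B\in\operatorname{col}O_h$. Property 6 now forces $h=B$.

Finally, (7) and (9) give
$$\Theta_B(o_{B,\rm clean}+\alpha w_B)=o'_{B,\rm clean}+\alpha w'_B .$$
The joint donor patches of the two networks are thus corresponding interventions in the sense of (b). This proves (c). ∎

### B.6 Theorem 5

*Finitely many coefficients.* Fix $\theta$ and one sweep. Let $f(\theta',\alpha)$ be the difference between the curves of $\theta'$ and $\theta$. Call $(\alpha_1,\dots,\alpha_{P+1})$ *bad* if, for some $\theta'$, the function $f(\theta',\cdot)$ vanishes at all these points but not identically.

Each such zero has a finite order $m_i\ge1$. For fixed orders, the conditions
$$\partial_\alpha^{m_i-1}f(\theta',\alpha_i)=0,\qquad\partial_\alpha^{m_i}f(\theta',\alpha_i)\ne0$$
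define a $P$-dimensional submanifold of $\mathbb R^P\times\mathbb R^{P+1}$, by the implicit function theorem. Its projection to $\mathbb R^{P+1}$ is null. There are countably many choices of orders, so the bad tuples form a null set.

The set of bad pairs consisting of $\theta$ and a tuple is $\sigma$-compact, so Fubini's theorem applies. Combine this with Theorem 4(c). For almost every choice of coefficients there is a set $\mathcal G$ of full measure such that
$$\theta\in\mathcal G,\quad M(\theta')=M(\theta)\quad\Longrightarrow\quad\operatorname{dist}(\theta,\theta')=0 .$$

*Stability.* Let $r$ be the largest rank of $dM$, and let $\Omega$ be the open set where it is attained. Since $M$ is analytic, $\Omega$ has full measure. By the constant rank theorem, each point of $\Omega$ has a small coordinate box $(s,s')$, with $s\in\mathbb R^r$, in which $M$ is a bi-Lipschitz function of $s$ alone.

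By Sard's theorem, $M(\mathbb R^P\setminus\Omega)$ has zero $r$-dimensional measure. Its preimage is therefore null in each box, and countably many boxes cover $\Omega$. So, for almost every $\theta\in\mathcal G$, the whole fibre $M^{-1}(M(\theta))$ lies in $\Omega$. Fix such a $\theta$.

In each box, almost every slice $\{s=\text{const}\}$ meets $\mathcal G$. The joint readouts are constant on those slices, and by continuity on all slices. They are thus smooth functions of $s$ and the patch coefficients. After shrinking the box, there is a constant $C$ with
$$\operatorname{dist}(\theta_1,\theta_2)\le C\|M(\theta_1)-M(\theta_2)\|$$
for all $\theta_1,\theta_2$ in it.

Cover the compact set $\mathcal C\cap M^{-1}(M(\theta))$ by finitely many such open boxes, centred at points of the fibre. Each centre has the same joint readouts as $\theta$. This proves the inequality for $\theta'$ in those boxes. On the rest of $\mathcal C$, which is compact, $\|M(\theta')-M(\theta)\|$ has a positive lower bound and $\operatorname{dist}(\theta,\theta')$ is bounded. ∎

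### B.7 Proposition 6

Choose $\Delta\in\mathbb R^N$ with $\max_i|\Delta_i|=\delta$ such that $f(t)=\sum_i\Delta_i\sigma(a_it+b_i)$ vanishes to order at least $N-1$ at $t=1/2$. This is possible because only $N-1$ homogeneous linear conditions are imposed.

For $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^{-z}\ge0$, and so $|\sigma(z)|\le1$. Thus $f$ is holomorphic and bounded by $N\delta$ on the disc $|t-1/2|\le3/2$. The Schwarz lemma gives $|f(t)|\le N\delta\,3^{1-N}$ on $[0,1]$.

Adding $\Delta$ to the readout weights changes the curve by $f$. It changes the on–off difference of gate $i$ by $\Delta_i$. ∎
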